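# Time-Decaying Sketches for Networks of $m$ Sensors: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sketches that estimate time-decayed sums, selectivities, quantiles and frequent items over overlapping, out-of-order streams. Earlier sketches for this task keep about $\epsilon^{-2}$ full timestamps per sampling level. We show that if at most $m$ sensors each broadcast one message, along any acyclic routes, then $O(\min\{\sqrt m/\epsilon,\epsilon^{-2}\})$ timestamps per level suffice. For total weight at most $N$, a clock range $T$, a value range $U$ and $\mu=\min\{m,\epsilon^{-2}\}$, a message has
$$O\big(\log N\,(\epsilon^{-2}\log(2\mu U)+\epsilon^{-1}\sqrt\mu\,\log T)\big)$$
bits, and each query succeeds with constant probability. The decay function may be any integral function fixed in advance, or any decomposable function chosen at query time. Updates take time polynomial in $1/\epsilon$ and $\log(NTU)$. We prove a matching lower bound for every $m$, both for sums ($U=1$) and for selectivities with $\epsilon^{-3}\le U\le N$, provided that $\epsilon$ is below a constant and $N,T$ exceed fixed powers of $\epsilon^{-1}\log N$.

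**Key words.** sensor network, time decay, duplicates, asynchronous streams, communication complexity

**AMS subject classifications.** 68P05, 68Q17, 68W20, 68W25

## 1. Introduction

In multi-path aggregation, a sensor combines its own readings with the summaries it overhears, and broadcasts the result. This tolerates lost messages, but a reading may reach the base station many times and in no particular order. The length of the broadcast determines much of the energy that the sensor spends.

Cormode, Tirthapura and Xu [8] gave a single sketch for this setting that also discounts readings by age. It keeps $O(\epsilon^{-2})$ observations at each of logarithmically many sampling levels. A quadratic dependence on $1/\epsilon$ is unavoidable when duplicates must be ignored. This does not say that each of the $\epsilon^{-2}$ entries needs its own identifier and timestamp. Identifiers can be hashed. Timestamps are harder to shorten, because late arrivals may cluster anywhere and every sensor along a route adds rounding error.

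We show that most of the timestamps can be dropped when there are far fewer than $\epsilon^{-2}$ sensors. The number that must remain grows as the square root of the number of sensors.

### 1.1. Problem Formulation

An observation is a tuple $e=(v,w,t,id)$. It has a value $v\in[U]=\{1,\dots,U\}$, a nonnegative integer weight $w$, a timestamp $t\in\{0,\dots,T-1\}$ and an identifier $id\in[id_{max}]$. Observations with the same identifier are identical. We take $T\ge2$ to be a power of two, and logarithms are binary.

**The Network.** At most $m$ sensors and one base station are the nodes of a directed acyclic graph, in which every sensor has a path to the base station. Each node reads a local stream and the messages of its predecessors, in any order and with any repetitions. Each sensor then broadcasts one message. Let $D$ be the set of distinct observations in all the streams.

The nodes know $m$ and share a random seed. They do not know the graph. Queries are posed at the base station at a time $c<T$, which is no earlier than any timestamp and is unknown to the sensors. The streams, graph, arrival orders and query do not depend on the seed.

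**Decay Functions.** At time $c$ an observation has weight $f(w,c-t)\ge0$, where $f$ is non-increasing in its second argument. As in [8], $f$ is *integral* if its values are integers, and *decomposable* if $f(w,a)=w\,g(a)$. Let $w_{max}$ bound the decayed weights in the first case and the initial weights in the second. Put $N=w_{max}\,id_{max}\ge2$.

### 1.2. Aggregates

For a predicate $P:[U]\to\{0,1\}$, define
$$V(P)=\sum_{(v,w,t,id)\in D}P(v)\,f(w,c-t).$$
The *decayed sum* is $V=V(\mathbf 1)$. If only sums are wanted, we take $U=1$. The *selectivity* of $P$ is $V(P)/V$. Predicates that inspect $w$ are handled by making $w$ part of the value.

The selectivities of "$v\le\nu$" and "$v=\nu$" are the *rank* and the *frequency* of $\nu$. An $\epsilon$-approximate $\phi$-*quantile* is a value $\nu$ of rank at least $\phi-\epsilon$ such that $\nu-1$ has rank below $\phi+\epsilon$. An $\epsilon$-approximate set of *frequent items* contains every value of frequency above $\phi$ and none of frequency below $\phi-\epsilon$. Sums are wanted with relative error $\epsilon$, and selectivities with additive error $\epsilon$, where $0<\epsilon\le 1/2$.

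### 1.3. Contribution

Let $\mu=\min\{m,\epsilon^{-2}\}$ and
$$B=\log N\left(\frac{\log(2\mu U)}{\epsilon^2}+\frac{\sqrt\mu\,\log T}{\epsilon}\right).$$

1. **A smaller sketch** (Theorems 3.3, 3.9 and 4.1). Messages of $O(B)$ bits suffice to answer any one of the above queries with probability at least $2/3$. This holds for an integral decay function fixed in advance, and for a decomposable one given at query time. The memory of a node, including the seed, is
$$O\big(B+\epsilon^{-2}\log N\,\log(2\min\{\log T,1/\epsilon\})\big)\ \text{bits}.\tag{1.1}$$

2. **A matching lower bound** (Theorem 5.5). Suppose $\epsilon$ is below an absolute constant, $N\ge(\epsilon^{-1}\log N)^{16}$ and $T\ge(\epsilon^{-1}\log N)^4$. For every $m$, messages of $\Omega(B)$ bits are necessary for sums ($U=1$), and for sums together with selectivities when $\epsilon^{-3}\le U\le N$. This holds already for unit weights and one fixed sliding window.

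The bound of [8] is $O(\epsilon^{-2}\log N\log(NTU))$ bits, with a further factor $\log(\epsilon^{-1}\log N)$ for decomposable decay. We remove that factor and the stored identifiers, and we divide the cost of timestamps by $1/(\epsilon\sqrt\mu)$.

For example, let $N$ and $T$ be polynomial in $n$, let $m$ and $U$ be polylogarithmic in $n$, and let $\epsilon\le1/(\sqrt m\log n)$. Both message size and memory then fall from $O(\epsilon^{-2}\log^2n)$ to $O(\epsilon^{-2}\log n\log\log n)$.

The saving has three costs. Our update time is polynomial in $1/\epsilon$, whereas in [8] it is logarithmic. Our accuracy guarantee holds for every order and pattern of duplicates, but the stored bits may depend on them. Finally, the number of broadcasts must be bounded in advance, and a sensor that broadcasts twice counts twice. This last restriction disappears once $m$ is a large constant times $\epsilon^{-2}$.

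**Outline of the Paper.** Section 2 reviews earlier work. Section 3 builds the sketch for integral decay, and Section 4 extends it to decomposable decay. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2. Related Work

Duplicate-insensitive aggregation for sensor networks was developed by Considine et al. [6] and Nath et al. [17], without decay. Datar et al. [9] observed that storing a timestamp in each cell of a distinct-counting sketch supports sliding windows. Gibbons and Tirthapura [12] treated windows over distributed streams. The problem studied here comes from [8].

Cohen's all-distances sketches [3, 4] estimate general decayed statistics, with the decay function and predicate chosen afterwards. With ideal hash functions they use $O(\epsilon^{-2}\log N)$ expected entries, each holding a full distance or time. The recent sketch of Ferreira et al. [11] stores quantized exponentially decayed weights in place of timestamps. Its accuracy depends on how well the queried decay function matches a preset rate.

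The closest earlier saving in timestamps is due to Braverman et al. [2]. For distinct counting in a window of length $n$ over one in-order stream, they let cells point to $O(\epsilon^{-1}\log n)$ checkpoints. They use $O(\epsilon^{-2}\log n\log\frac1\epsilon\log\log n+\epsilon^{-1}\log^2n)$ bits, and give a lower bound of $\Omega(\epsilon^{-2}\log n+\epsilon^{-1}\log^2n)$. Their checkpoints rely on the order of arrival. Out-of-order arrivals can be handled by relative-error quantile summaries [7, 10], but these count every copy of an observation.

Our construction borrows several ideas:

- Exponential ranks come from Cohen [3]. Estimating a count from the fraction of occupied cells, with limited independence, follows Bar-Yossef et al. [1].
- The tree of Section 3.3 adapts the q-digest [19], in the eager form of Gupta, Singhal and Wu [14]. Our version holds named keys whose times can increase.
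- Correcting a coarse estimate on successively smaller samples is the multilevel Monte Carlo method [13]. The difference estimators of [21] are a related streaming technique.
- The reduction from decomposable decay to windows is due to Cohen and Strauss [5], and is also used in [8].

The lower bound combines the shared-prefix argument of Miltersen et al. [16] with geometrically growing blocks, as in [2, 9]. A factor $\sqrt m/\epsilon$ is known in distributed tracking of counts and ranks [15, 20], where the lower bounds also rest on estimating a sum of bits held by different sites. There it measures the total communication for data without duplicates. Here it measures a single message, for overlapping data.

## 3. Aggregates over an Integral Decay Function

### 3.1. High-level description

We give each observation a non-increasing *profile* $\omega_e:\{0,\dots,T-1\}\to\{0,\dots,w_{max}\}$, and estimate
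$$W_x(P)=\sum_{e=(v,w,t,id)\in D}P(v)\,\omega_e(x)$$
for a threshold $x$ given at query time. For integral decay we use $\omega_e(x)=f(w,\max\{0,x-t\})$, so that $V(P)=W_c(P)$.

Each sampling level has $k=\Theta(\epsilon^{-2})$ registers. An observation occupies a random set of registers, and leaves each of them at some time as its profile decreases. At a suitable level, the fraction of registers occupied at time $x$ determines $W_x$ to the desired accuracy.

Suppose a node rounds these times down so that, at every threshold, at most $u$ registers are misjudged. We will see that it then needs only about $k/u$ full timestamps. The whole network misjudges $O(mu)$ registers at any threshold, however many routes there are.

Treating these mistakes as bias would force $u\approx\sqrt k/m$. Instead we estimate them, by keeping exact times for a random set of about $mu$ registers. The correction has variance $O(1/k)$, and the number of timestamps becomes $k/u+mu$. This is $O(\sqrt{mk})$ for the best $u$. We use several tiers of correction so that most registers also need only a short pointer to their rounded time.

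### 3.2. Formal Description

The basic component is a *dictionary* with capacity $K$ and slack $u$, where $0\le u<K$. Its keys lie in $I\times[U]$ for a fixed set $I$ of size $K/4$. It receives *offers*, each consisting of a key and a *stamp* in $\{0,\dots,T-1\}$. At the end it *exports* at most $K$ keys, each with a stamp. It *shows* a key at $x$ if it exports that key with a stamp of at least $x$. The following lemma is proved in Section 3.3.

**Lemma 3.1.** *There is a deterministic dictionary with the following properties, for every sequence of offers and every $x$.*

1. *Every key shown at $x$ was offered with a stamp of at least $x$.*
2. *Either at least $K-2u$ keys are shown at $x$, or all but at most $2u$ of the keys offered with a stamp of at least $x$ are shown at $x$.*
3. *With $\rho=K/(u+1)$, the export takes $O(K\log(2\rho U)+\rho\log T)$ bits. The memory exceeds this bound by $O(K\log(2\min\{\log T,K\}))$ bits. Operations take time polynomial in the memory bound.*

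**Tiers.** Let $k\ge\max\{32,\epsilon^{-2}\}$ be a power of two with $k=\Theta(\epsilon^{-2})$. Let $s\ge0$ be the largest integer with $16^s\le k/\mu$. Put $J_0=[k]$. For $0\le i<2s$, form $J_{i+1}$ by pairing consecutive members of $J_i$ and keeping one from each pair, using independent fair coins. Define
$$I_d=J_d,\quad u_d=\left\lfloor\frac{k\,8^{-d}}{32(m+1)}\right\rfloor\quad(0\le d\le s),\qquad I_{s+1}=J_{2s},\quad u_{s+1}=0.$$
Let $M=\lceil\log N\rceil+2$. For each *level* $0\le\ell\le M$ and *tier* $0\le d\le s+1$, a node keeps a dictionary $S_{\ell,d}$ on $I_d\times[U]$, with capacity $K_d=4|I_d|$ and slack $u_d$. Write $\Delta_d=2(m+1)u_d$. Then
$$\Delta_d\le k\,8^{-d}/16\le|I_d|/16\quad(d\le s),\qquad\Delta_{s+1}=0.\tag{3.1}$$

**Hashing.** Let $q=\lceil\log(2Nk)\rceil$. Let $r\ge2$ be the least integer with $4^r/r!\le1/k$, so $r=O(\log k)$. Choose a uniformly random polynomial $H(j,id)$ over $GF(2^q)$, of degree at most $3$ in $j$ and less than $r$ in $id$. The rows $H(j,\cdot)$ are 4-wise independent, and the entries within a row are $r$-wise independent.

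Read $H(j,id)$ as an integer in $[2^q]$. Let $Z_{j,id}$ be a fixed rational upper approximation to $-\ln(1-2^{-q}H(j,id))$, within $2^{-q}$. It is $\infty$ if $H(j,id)=2^q$. For all $y\ge0$,
$$1-\exp(-y)-\frac1{Nk}\ \le\ \Pr[Z_{j,id}\le y]\ \le\ 1-\exp(-y).\tag{3.2}$$

**Algorithm 1: ProcessItem($e=(v,w,t,id)$).** For each level $\ell$ and each $j\in[k]$ with $\omega_e(0)\ge2^\ell Z_{j,id}$:

1. Find by binary search the largest $\tau<T$ with $\omega_e(\tau)\ge2^\ell Z_{j,id}$.
2. Offer the key $(j,v)$ with stamp $\tau$ to every $S_{\ell,d}$ with $j\in I_d$.

**Algorithm 2: Merge.** A message consists of the exports of all the sender's dictionaries. The receiver offers each exported key and stamp to its own dictionary of the same level and tier.

Offers within one call are made in a fixed order. The base station answers queries from its own exports.

Call a key *live* at $x$ for $(\ell,d)$ if Algorithm 1, at some node, offers it to $S_{\ell,d}$ with a stamp of at least $x$. The set of live keys depends only on $D$ and the seed.

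**Lemma 3.2.** *Fix $\ell$, $d$ and $x$. The base station shows only live keys. It shows either at least $K_d-\Delta_d$ keys, or all but at most $\Delta_d$ of the live keys.*

*Proof.* The first claim follows from Lemma 3.1(1) by induction along the graph.

Suppose some node satisfies the first alternative of Lemma 3.1(2). Follow a path from it to the base station, and take the last node on the path that satisfies this alternative. That node shows at least $K_d-2u_d$ keys. Each later node loses at most $2u_d$ of the keys shown by its predecessor. At least $K_d-\Delta_d$ keys remain.

Otherwise every node satisfies the second alternative. For a live key not shown at the base station, follow a path from a node whose observation made it live. Charge the key to the first node on the path that does not show it. That node was offered the key with a stamp of at least $x$. Thus each of the at most $m+1$ nodes is charged at most $2u_d$ keys. ∎

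If we design the sketch for $m=k$, every $u_d$ is zero. Lemma 3.2, and hence the analysis below, then holds for any number of merges.

**Theorem 3.3 (Space and Time Complexity).** *Messages have $O(B)$ bits, and the memory of a node is bounded by (1.1). Updates and merges take time polynomial in $1/\epsilon$ and $\log(NTU)$, counting an evaluation of $f$ as one step.*

*Proof.* For $d\le s$, the ratio $\rho_d=K_d/(u_d+1)$ is at most $128(m+1)4^d$ and at most $4k$. Hence $\rho_d=O(\mu4^d)$. At one level, these tiers export
$$\sum_{d=0}^sO\big(k2^{-d}(d+\log(2\mu U))+\mu4^d\log T\big)=O\big(k\log(2\mu U)+\sqrt{\mu k}\,\log T\big)$$
bits. The last tier has $K_{s+1}=\rho_{s+1}\le16\sqrt{\mu k}$. It obeys the same bound, because
$$\sqrt{\mu k}\,\log k=\sqrt{\mu k}\,(\log\mu+\log(k/\mu))=O(k\log(2\mu)).$$
There are $O(\log N)$ levels, which gives $O(B)$.

Since $\sum_dK_d=O(k)$, the extra memory in Lemma 3.1(3) sums to the second term of (1.1). The seed takes $4rq+O(k)=O(k\log N)$ bits. An update or merge makes $O(k\log N)$ offers, which gives the time bound. ∎

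### 3.3. Maintaining Rounded Times

We now prove Lemma 3.1. Put $\lambda=\log T$. For $u\ge1$, let
$$b=\lceil\lambda/u\rceil,\qquad h=\lceil\lambda/b\rceil\le u,\qquad\kappa=\lfloor u/h\rfloor.$$
For $u=0$, let $b=\lambda$, $h=1$ and $\kappa=0$. In both cases $h\kappa\le u$.

Consider the complete $2^b$-ary tree of height $h$ whose leaves are the $hb$-bit integers. A vertex represents the interval of leaves below it. Each stored key sits at a vertex, and its *left* and *right ends* are the endpoints of that interval.

An internal vertex holds at most $\kappa$ keys, and is *full* when it holds exactly $\kappa$. Leaves are never full. We maintain the invariant that all proper ancestors of an occupied vertex are full.

To *remove* a key from a vertex $z$, delete it. If $z$ has an occupied proper descendant, move one key from a deepest such descendant to $z$. This preserves the invariant, since the donor has no occupied descendants. All ties are broken by a fixed rule.

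**Algorithm 3: Offer(key, $\tau$).**

1. If the key is stored and its right end is at least $\tau$, stop.
2. If the key is stored, remove it.
3. Place the key at the highest non-full vertex on the path to the leaf $\tau$.
4. If $K+1$ keys are stored, *evict* a key with the smallest right end by removing it.

**Algorithm 4: Export.** List the keys in non-increasing order of left end. Cut the list into runs of $u+1$ keys, the last possibly shorter. Stamp each key with the smallest left end in its run.

*Proof of Lemma 3.1.* **Correctness.** A key is placed in an interval containing a stamp offered for it. Moving it upward and exporting it can only lower its left end. This proves (1).

Call a stored key *high* if its right end is at least $x$. A high key with left end below $x$ sits at an internal vertex containing $x$, so there are at most $h\kappa\le u$ such keys. At most one run has left ends both below $x$ and at least $x$, and this run loses at most $u$ more keys. Hence all but at most $2u$ of the high keys are shown.

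An offer with $\tau\ge x$ leaves its key high, unless step 4 evicts it. The right end of a key never decreases until the key is evicted. So if no high key is ever evicted, every key offered a stamp of at least $x$ is high at the end. This gives the second alternative in (2).

If a high key is evicted, the remaining $K$ keys are all high. The same is true after every later offer, since a new key that is not high is itself evicted. This gives the first alternative.

**Space Complexity.** List the keys in order of their first coordinate. Record the number of keys for each member of $I$ in unary, followed by the values. This takes $O(K\log(2U))$ bits. An export adds at most $\lceil\rho\rceil$ stamps and a run number for each key, giving the stated size.

For the memory, let $n\le K$ be the number of occupied vertices. We claim that $nb=O(\rho\lambda)$. If $u<\lambda$, this follows from $b=O(\lambda/(u+1))$. If $u\ge\lambda$, then $b=1$ and $\kappa\ge u/(2\lambda)$. Every occupied vertex other than the root has a full parent, so $n\le1+2K/\kappa=O(\rho\lambda)$.

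The occupied vertices and the root form a subtree. Balanced parentheses and $b$-bit edge labels describe it in $O(\rho\lambda)$ bits. Each key names its vertex using $O(\log(2n))=O(\log(2\rho)+\log(2\min\{\lambda,K\}))$ bits.

**Time Complexity.** Each step can be done by scanning and rewriting this encoding, with scratch space proportional to the memory bound. The sort in Algorithm 4 is done by repeated selection. ∎

### 3.4. Computing Decayed Aggregates Using the Sketch

Fix a threshold $x$. At a given level and for $j\in I_d$, let $X_j^d(P)=1$ if tier $d$ of the base station shows a key $(j,v)$ with $P(v)=1$. Otherwise let $X_j^d(P)=0$. Write $\operatorname{avg}_I$ for an average over $j\in I$.

Let $\psi(z)=-\ln(1-z')$, where $z'$ is $z$ clipped to $[0,7/8]$. The function $\psi$ is $8$-Lipschitz, takes values in $[0,\ln8]$, and satisfies $\psi(1-\exp(-y))=y$ for $0\le y\le2$.

**Algorithm 5: Query($x,P$).**

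1. Let $\hat\ell$ be the lowest level at which tier $0$ shows at most $k/2$ keys. If there is none, let $\hat\ell=M$.
2. At level $\hat\ell$, compute
$$\hat F(P)=\operatorname{avg}_{I_0}X^0(P)+\sum_{d=1}^{s+1}\operatorname{avg}_{I_d}\big(X^d(P)-X^{d-1}(P)\big).\tag{3.3}$$
3. Return $\hat W_x(P)=2^{\hat\ell}\,\psi(\hat F(P))$.

To treat all the aggregates together, fix a *chain* of predicates $P_1\le P_2\le\cdots$, of any finite length. For a function $G$ of a predicate, let $\|G\|=\max_i|G(P_i)|$.

Put $W=W_x(\mathbf1)$, $y_\ell(P)=2^{-\ell}W_x(P)$ and $y_\ell=2^{-\ell}W$. Lemmas 3.4, 3.5 and 3.7 concern a fixed level $\ell$.

Say that $e$ *hits* register $j$ if $Z_{j,id}\le2^{-\ell}\omega_e(x)$. A key $(j,v)$ is live exactly when some observation with value $v$ hits $j$. Let $X_j(P)$ indicate that $j$ is hit by an observation satisfying $P$, and put $F=\operatorname{avg}_{J_0}X$.

**Lemma 3.4.** *For a set $I$ of registers chosen independently of $H$, let $A_I$ be the number of hits on $I$. Given $I$, the mean and variance of $A_I$ are at most $y_\ell|I|$, and $\mathsf E[A_I(A_I-1)]\le(y_\ell|I|)^2$. If $y_\ell\le4$, then for every $P$,*
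$$\big|\mathsf EX_j(P)-\big(1-\exp(-y_\ell(P))\big)\big|\le2/k.$$

*Proof.* Hits are pairwise independent. By (3.2), $e$ hits $j$ with probability $\pi_e\le2^{-\ell}\omega_e(x)$. This gives the moment bounds.

Now restrict to observations satisfying $P$. By $r$-wise independence and the Bonferroni inequalities, both $\mathsf EX_j(P)$ and $1-\prod_e(1-\pi_e)$ lie between the same inclusion–exclusion sums of orders $r-1$ and $r$. These sums differ by at most $y_\ell^r/r!\le1/k$. There are at most $N$ observations, so (3.2) shows that $\prod_e(1-\pi_e)$ is within $1/k$ of $\exp(-y_\ell(P))$. ∎

**Lemma 3.5.** $\mathsf E\|F-\mathsf EF\|=O(k^{-1/2})$.

*Proof.* Along the chain, $X_j(P_i)=\mathbf1[a_j\le i]$ for 4-wise independent, identically distributed variables $a_j$, which may be infinite. By randomizing independently within atoms, we can write $X_j(P_i)=\mathbf1[\theta_j\le\mathsf EF(P_i)]$, with the $\theta_j$ 4-wise independent and uniform on $[0,1]$.

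The *deviation* of an interval is the fraction of the $\theta_j$ in it, minus its length. For a dyadic interval of length $p\ge1/k$, the fourth moment of the deviation is at most $3p^2/k^2+p/k^3\le4p^2/k^2$. The largest absolute deviation among the $1/p$ such intervals therefore has expectation at most $(4p)^{1/4}k^{-1/2}$.

A prefix $[0,i/k]$ is a union of dyadic intervals, at most one of each length. Summing over the lengths gives $O(k^{-1/2})$ for all these prefixes together. By monotonicity, other prefixes add at most $1/k$. ∎

**Lemma 3.6.** *For $j\in J$, let $E_j(P_i)=\mathbf1[a_j\le i]-\mathbf1[a'_j\le i]$ be fixed functions, at most $n$ of which are nonzero. Pair the members of $J$, and let $J'$ keep one from each pair by independent fair coins. Then*
$$\mathsf E\|\operatorname{avg}_{J'}E-\operatorname{avg}_JE\|\le8\sqrt n/|J|.$$

*Proof.* The difference equals $|J|^{-1}\sum\pm(E_j-E_{j'})$, with one independent sign for each pair $\{j,j'\}$. Keep only the pairs containing a nonzero function. There are at most $n$ of them.

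The sum splits into four sums of the form $\sum\pm\mathbf1[a\le i]$. After sorting its terms by $a$, each is a partial sum of a simple random walk with at most $n$ steps. By Doob's $L^2$ inequality, its expected maximum absolute value is at most $2\sqrt n$. ∎

**Lemma 3.7.** *If $y_\ell\le2$ and $\hat F$ is computed at level $\ell$, then $\mathsf E\|\psi(\hat F)-y_\ell(\cdot)\|=O(k^{-1/2})$.*

*Proof.* Call tier $d$ *crowded* if $A_{I_d}\ge3|I_d|$. By Lemma 3.4 and Chebyshev's inequality, this has probability at most $2/|I_d|$. The probability that any tier is crowded is thus $O(4^s/k)=O(k^{-1/2})$. Since $\psi$ is bounded, this event contributes $O(k^{-1/2})$ to the expectation.

For $j\in I_d$, define $E_j^d=X_j-X_j^d$ if tier $d$ is not crowded, and $E_j^d=0$ otherwise. A tier that is not crowded has fewer than $3|I_d|\le K_d-\Delta_d$ live keys, so it satisfies the second alternative of Lemma 3.2. In all cases, therefore, at most $\Delta_d$ of the functions $E^d_j$ are nonzero. In particular $E^{s+1}=0$.

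When no tier is crowded, rearranging (3.3) gives
$$\hat F-F=\sum_{d=0}^s\big(\operatorname{avg}_{I_{d+1}}E^d-\operatorname{avg}_{I_d}E^d\big).\tag{3.4}$$

We bound the right side without conditioning on that event. The dictionaries are deterministic, and different tiers never interact. So for $d\le s$, the functions $E^d_j$ are determined by $H$ and $J_0,\dots,J_d$. The coins that form the later sets are independent of them.

For $d\le i<2s$, the expected number of nonzero $E^d_j$ with $j\in J_i$ is thus at most $2^{d-i}\Delta_d$. Apply Lemma 3.6 conditionally on $H,J_0,\dots,J_i$, then Jensen's inequality and (3.1):
$$\mathsf E\|\operatorname{avg}_{J_{i+1}}E^d-\operatorname{avg}_{J_i}E^d\|\le\frac{8\sqrt{2^{d-i}\Delta_d}}{k2^{-i}}\le\frac{2\cdot2^{i/2-d}}{\sqrt k}.$$
A term of (3.4) with $d<s$ is the case $i=d$. The term $d=s$ is the sum of the cases $s\le i<2s$. The expected norm of the right side of (3.4) is at most
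$$\frac2{\sqrt k}\Big(\sum_{d<s}2^{-d/2}+\sum_{i=s}^{2s-1}2^{i/2-s}\Big)=O(k^{-1/2}).$$
Lemmas 3.4 and 3.5 and the properties of $\psi$ complete the proof. ∎

**Lemma 3.8.** *There is an absolute constant $C$ such that, for every $x$ and every chain, $\mathsf E\|\hat W_x-W_x\|\le C\,W_x(\mathbf1)/\sqrt k$.*

*Proof.* If $W=0$, no key is live and the estimate is zero. Otherwise $1\le W\le N$, so there is a level $\ell^*\le M$ with $1/8<y_{\ell^*}\le1/4$. We split the expectation according to the value of $\hat\ell$.

*Levels $\ell^*-3\le\ell\le\ell^*$.* Here $y_\ell\le2$ and $2^\ell<8W$. The error at the chosen level is at most the sum of the errors at these levels. By Lemma 3.7, that sum has expectation $O(W/\sqrt k)$.

*Levels $\ell\le\ell^*-4$.* Suppose these exist. We have $2<y_{\ell^*-4}\le4$, so at level $\ell^*-4$, Lemma 3.4 gives $\mathsf EF(\mathbf1)\ge1-\exp(-2)-2/k\ge0.8$. By Chebyshev's inequality, $F(\mathbf1)\ge3/4$ except with probability $100/k$.

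A key that is live at one level is live at all lower levels. So outside this exceptional event, Lemma 3.2 implies that tier $0$ shows at least $3k/4-k/16>k/2$ keys at each of these levels, and none is chosen. If one is chosen, the error is $O(W)$. The contribution is $O(W/k)$.

*Levels $\ell>\ell^*$.* Put $y=y_{\ell-1}\le1/4$. Choosing $\ell$ requires more than $k/2$ hits at level $\ell-1$. The variance bound in Lemma 3.4 limits the probability of this to $16y/k$, and the factorial moment bound limits it to $4y^2$. It is therefore at most their geometric mean, $8y^{3/2}/\sqrt k$.

The error at level $\ell$ is $O(2^\ell)=O(W/y)$, so this level contributes $O(W\sqrt{y/k})$. These contributions decrease geometrically in $\ell$ and sum to $O(W/\sqrt k)$. ∎

**Theorem 3.9.** *For any integral decay function fixed in advance, the sketch gives an $\epsilon$-approximate answer to a sum, selectivity, quantile or frequent items query with probability at least $2/3$. Its costs are those of Theorem 3.3.*

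*Proof.* Choose $k\ge(60C/\epsilon)^2$ and put $\hat V=\hat W_c$. By Lemma 3.8 and Markov's inequality, with probability at least $2/3$ the estimates along a given chain are all within $\epsilon V/20$. If the chain ends in $\mathbf1$ and $V>0$, each ratio $\hat V(P_i)/\hat V(\mathbf1)$ is then within $\epsilon/8$ of the selectivity of $P_i$.

- **Sum and selectivity.** Use the chain $P\le\mathbf1$.
- **Quantiles.** Use the chain of predicates "$v\le\nu$". Return the least $\nu$ whose estimated rank is at least $\phi$. Its true rank is at least $\phi-\epsilon/8$, and that of $\nu-1$ is below $\phi+\epsilon/8$.
- **Frequent items.** Differences of consecutive estimated ranks give every frequency within $\epsilon/4$. Return the values whose estimate exceeds $\phi-\epsilon/2$. ∎

Only values that occur in the sketch need to be examined. For failure probability $\delta$, keep $O(\log(1/\delta))$ independent copies and take the median of each $\hat V(P_i)$.

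## 4. Decomposable Decay Functions via Sliding Window

For decomposable decay we run the same sketch with the profile $\omega_e(x)=w\cdot\mathbf1[x\le t]$, which does not depend on $g$. Now $W_x$ is the weight in the window of timestamps at least $x$. Since Lemma 3.8 bounds an expected error, we can combine windows without a union bound.

**Theorem 4.1.** *The conclusions of Theorem 3.9 hold for any decomposable decay function $f(w,a)=w\,g(a)$ supplied at query time.*

*Proof.* Put $\gamma_0=g(c)$, and $\gamma_x=g(c-x)-g(c-x+1)$ for $1\le x\le c$. These numbers are nonnegative, and $\sum_{x\le t}\gamma_x=g(c-t)$. Hence $V(P)=\sum_x\gamma_xW_x(P)$.

Define $\hat V(P)=\sum_x\gamma_x\hat W_x(P)$. By the triangle inequality and Lemma 3.8,
$$\mathsf E\max_i|\hat V(P_i)-V(P_i)|\le\frac C{\sqrt k}\sum_x\gamma_xW_x(\mathbf1)=\frac{CV}{\sqrt k}.$$
The proof of Theorem 3.9 now applies. ∎

The estimate $\hat W_x$ is constant between consecutive exported stamps, and the $\gamma_x$ telescope over each such stretch. A query therefore needs only $O(k\log N)$ windows and evaluations of $g$.

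## 5. Lower Bounds

We consider any sketch that estimates $V(P)$ within $\epsilon V$ with probability at least $2/3$. Up to a constant factor in $\epsilon$ and in size, this is the same as estimating both sums and selectivities. Throughout this section,
$$\epsilon\le\beta:=2^{-32},\qquad N\ge(\epsilon^{-1}\log N)^{16},\qquad T\ge(\epsilon^{-1}\log N)^4.\tag{5.1}$$

All sensors send directly to the base station, and memory is unrestricted. Weights are $1$, identifiers lie in $[N]$, and timestamps are below $T/2$. The decay function is the window of ages at most $T/2$. A query at time $x+T/2$ then asks for the quantity $W_x(P)$ of Section 4. Other symbols from Section 3 are reused with new meanings.

Taking medians of a constant number of copies lowers the failure probability to $\delta=2^{-25}$. Let $S$ be the resulting message length, and let $\Sigma_i$ be the message of sensor $i$. For each input distribution below, we fix the random bits of the sketch so that it errs on a legal input with probability at most $\delta$.

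Put $k_0=\lfloor\beta^2/\epsilon^2\rfloor$ and $L=\lfloor\frac12\log N\rfloor$. A *group of scale* $\ell$, where $0\le\ell<L$, consists of $2^\ell$ observations with a common value and timestamp. Their identifiers are the pairs (name of the group, $z$) for $z\in[2^\ell]$. Up to $\sqrt N$ names are available.

We need two tools. The first says that little information moves a posterior probability only slightly.

**Fact 5.1.** *Let $X$ be a Bernoulli variable with mean $p\le1/2$, and let $q=\Pr[X=1\mid\Sigma]$. Then $\mathsf E(q-p)^2\le I(X;\Sigma)/\log(1/p)$.*

This follows from the refinement of Pinsker's inequality in [18]. It states that the divergence of Bernoulli$(q)$ from Bernoulli$(p)$ is at least $(q-p)^2\frac1{1-2p}\log\frac{1-p}p$, with the limiting value at $p=1/2$. The coefficient is at least $\log(1/p)$, because $\log(1-p)\ge-2p\ge2p\log p$. The expected divergence is $I(X;\Sigma)$.

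**Lemma 5.2.** *Let $Z$ be binomial with mean at most $\sigma^2$, where $\sigma\ge1$. If $\mathsf E\operatorname{Var}(Z\mid\Gamma)\ge\sigma^2/256$, then any function of $\Gamma$ differs from $Z$ by at least $\sigma/32$ with probability at least $4\delta$.*

*Proof.* Let $Z'$ be a conditionally independent copy of $Z$ given $\Gamma$, and put $Y=(Z-Z')^2$. Then $\mathsf EY\ge\sigma^2/128$, and $\mathsf EY^2\le16\,\mathsf E(Z-\mathsf EZ)^4\le64\sigma^4$. The Paley–Zygmund inequality gives $\Pr[|Z-Z'|\ge\sigma/16]\ge2^{-22}$.

On this event the estimate is at least $\sigma/32$ from $Z$ or from $Z'$. These two events have the same probability, which is therefore at least $2^{-23}$. ∎

### 5.1. The Cost of Timestamps

In the hard input, the sensors agree on the recent past and are independent before some point. No sensor can tell where that point is.

**Lemma 5.3.** *Under (5.1), estimating sums requires $S=\Omega(\epsilon^{-1}\sqrt\mu\,\log N\log T)$.*

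*Proof.* Use $n=\min\{m,k_0\}$ sensors. Put $R=\lfloor\sqrt{nk_0}\rfloor\ge n$ and $b=\lfloor\frac12\log T\rfloor$. Take $LR$ disjoint slots of $2^b$ consecutive timestamps, listed from newest to oldest. The first $R$ slots have scale $0$, the next $R$ have scale $1$, and so on.

A sensor holds one group in each slot, of that slot's scale. The group is specified by a uniform $b$-bit offset within the slot and a uniform tag in $[G]$, where $G=n^2LR/\delta$. Its name is the pair (slot, tag). By (5.1), $LR2^b\le T/2$ and $LRG\le k_0^4L^2/\delta\le\sqrt N$, so the timestamps and names fit.

Write a sensor's input slot by slot. Within a slot, write the offset, most significant bit first, and then the tag. Choose one of the $LRb$ offset positions $J$ uniformly. All sensors share the part $\Pi$ of the input before $J$, and their inputs are independent from $J$ onward.

Except with probability $\delta$, the independently drawn tags within each slot are distinct. The joint input is then legal. Each sensor's own stream is always legal, so its message is always defined.

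Let $X_i$ be the bit of sensor $i$ at position $J$, and put $Z=\sum_iX_i$. Let $\ell$ be the scale of the slot containing $J$. Let $x$ be the timestamp in that slot whose offset consists of the shared bits, then a one, then zeros.

The window at $x$ contains the shared groups of all newer slots. In the slot of $J$, it contains the group of sensor $i$ exactly when $X_i=1$. It contains nothing older. On legal inputs with distinct tags,
$$W_x(\mathbf1)=(\text{a function of }J)+2^\ell Z\le3R\,2^\ell.$$
So $\Gamma=(J,\Pi,\Sigma_1,\dots,\Sigma_n)$ determines $Z$ within $3\epsilon R\le3\beta\sqrt n<\sqrt n/32$, except with probability $2\delta$.

The input of any one sensor is uniform and independent of $J$. The chain rule gives $I(X_i;\Sigma_i\mid J,\Pi)\le S/(LRb)$. The sensors are independent given $(J,\Pi)$, and remain so given their messages. By Fact 5.1,
$$\mathsf E\operatorname{Var}(Z\mid\Gamma)\ge n\Big(\frac14-\frac S{LRb}\Big).$$
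If $S\le LRb/8$, this contradicts Lemma 5.2 with $\sigma^2=n$. Finally, $R=\Omega(\sqrt\mu/\epsilon)$. ∎

### 5.2. The Cost of Duplicates and Values

**Lemma 5.4.** *Under (5.1):*

(a) *estimating sums requires $S=\Omega(\epsilon^{-2}\log N\log(2\mu))$;*

(b) *if $\epsilon^{-3}\le U\le N$, estimating $V(P)$ requires $S=\Omega(\epsilon^{-2}\log N\log U)$, even with one sensor.*

*Proof.* For (a), use $n=\min\{m,k_0\}$ sensors and put $A=k_0$. For (b), use $n=1$ and put $A=\min\{U,\lfloor N^{1/4}\rfloor\}\ge\epsilon^{-3}$. In both cases let $p=k_0/(2nA)\le1/(2n)$.

Take $Ln$ blocks with distinct timestamps, listed from newest to oldest. There are $n$ blocks of each scale, in increasing order of scale. Each block has $A$ possible groups, so there are $LnA\le\sqrt N$ names. In case (b), the $a$th group of each block has value $a$.

A sensor holds each group independently with probability $p$. Choose a block $J$ uniformly, and let $\ell$ be its scale. The sensors share their input $\Pi$ in the blocks newer than $J$, and are independent in all other blocks.

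Let $X_{i,a}$ indicate that sensor $i$ holds the $a$th group of block $J$, and let $Y_a=\max_iX_{i,a}$. Choose $\xi\in\{0,1\}^A$ uniformly and independently of everything else. Put $Z=\sum_a\xi_aY_a$, which is binomial with mean at most $k_0$. Let $\Gamma=(J,\Pi,\Sigma_1,\dots,\Sigma_n)$.

**The sketch estimates $Z$.** Let $x$ be the timestamp of block $J$. In case (a), give the base station the groups of block $J$ with $\xi_a=0$ as its local stream, and ask for the sum. In case (b), ask for the predicate $P(a)=\xi_a$. Either way the true answer is $2^\ell Z$ plus a function of $(J,\Pi,\xi)$.

The expectation of $2^{-\ell}W_x(\mathbf1)$ is at most $2k_0$. By Markov's inequality, except with probability $2\delta$, the pair $(\Gamma,\xi)$ determines $Z$ within $2\epsilon k_0/\delta\le\sqrt{k_0}/64$.

**Short messages leave $Z$ uncertain.** Put $q_{i,a}=\Pr[X_{i,a}=1\mid J,\Pi,\Sigma_i]$. The input bits of one sensor are independent of one another and of $J$. The chain rule therefore gives $\sum_aI(X_{i,a};\Sigma_i\mid J,\Pi)\le S/(Ln)$. By Fact 5.1,
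$$\sum_{i,a}\mathsf E(q_{i,a}-p)^2\le\frac S{L\log(1/p)}.\tag{5.2}$$

The sensors are independent given $\Gamma$. The probability that $Y_a=1$ is at least the probability that exactly one sensor holds the group. Hence
$$\operatorname{Var}(Y_a\mid\Gamma)\ge\sum_iq_{i,a}(1-q_{i,a})\prod_{i'\ne i}(1-q_{i',a})^2.$$
Given $(J,\Pi)$, the variables $q_{1,a},\dots,q_{n,a}$ are independent with mean $p$. The product thus has conditional expectation at least $(1-p)^{2n}\ge1/4$. Also $\mathsf E[q_{i,a}(1-q_{i,a})]=p(1-p)-\mathsf E(q_{i,a}-p)^2$. Summing and using (5.2),
$$\sum_a\mathsf E\operatorname{Var}(Y_a\mid\Gamma)\ge\frac14\Big(\frac{k_0}4-\frac S{L\log(1/p)}\Big).$$

For any covariance matrix $Q$,
$$\mathsf E_\xi[\xi^{\mathsf T}Q\xi]=\tfrac14\mathbf1^{\mathsf T}Q\mathbf1+\tfrac14\operatorname{tr}Q\ge\tfrac14\operatorname{tr}Q.$$
Apply this to the covariance matrix of $(Y_a)$ given $\Gamma$. If $S\le k_0L\log(1/p)/8$, we obtain $\mathsf E\operatorname{Var}(Z\mid\Gamma,\xi)\ge k_0/128$. This contradicts Lemma 5.2 with $\sigma^2=k_0$.

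So $S>k_0L\log(1/p)/8$. In case (a), $\log(1/p)=\log(2n)=\Omega(\log(2\mu))$. In case (b), $k_0\le A^{2/3}$, so $\log(1/p)\ge\frac13\log A=\Omega(\log U)$. ∎

**Theorem 5.5.** *Assume (5.1), and let $U=1$ or $\epsilon^{-3}\le U\le N$. For every $m\ge1$, estimating $V(P)$ within $\epsilon V$ with probability $2/3$ requires messages of $\Omega(B)$ bits, even for unit weights and a fixed sliding window. The optimal worst-case message size is therefore $\Theta(B)$ in this range.*

*Proof.* Lemma 5.3 gives the second term of $B$. Lemma 5.4(a) gives the first term when $U=1$. When $U\ge\epsilon^{-3}$, we have $\log(2\mu U)=O(\log U)$, and Lemma 5.4(b) gives the first term. Theorems 3.3, 3.9 and 4.1 give the upper bound. ∎

## 6. Concluding Remarks

In the range of Theorem 5.5, the cost of timestamps grows as $\sqrt m$ until $m$ reaches about $\epsilon^{-2}$. Only from that point on does a sketch need as many timestamps as the sample kept in [8].

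Several questions remain. Our memory bound (1.1) is $O(B)$ whenever $mU\ge(\log T)^{\Omega(1)}$, but we have not removed its additive term for smaller networks and value ranges. We have not determined the best dependence on the failure probability, or the best size for quantiles or frequent items alone. It is also open whether messages of $O(B)$ bits can be combined with the update time of [8].
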